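# Lossless Distributed Balanced Clustering Beyond Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which metric spaces the weighted balanced $k$-center problem can be solved within a factor $1+\varepsilon$, with little communication, when the data is split among several machines. This is known to be possible in one round in spaces of bounded doubling dimension. We prove a converse: in every other geodesic space, one round requires linear communication for any factor below 2. We then show that a second round restores the factor $1+\varepsilon$, with no capacity violation, in trees, hyperbolic spaces and $K_{2,t}$-minor-free graphs. For graph families closed under subdivision, this leads to a complete classification. One round suffices if some $K_{1,t}$ is excluded as a minor. Otherwise, two rounds are necessary and sufficient if some $K_{2,t}$ is excluded. In all remaining cases, any factor below 2 requires linear communication, regardless of the number of rounds.

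## 1 Introduction

Large data sets are usually clustered through summaries. Each machine compresses its share of the data, and a coordinator clusters what it receives. The resulting error has two sources: the summaries discard information, and the coordinator solves its own problem only approximately. This paper is about the first source.

In the *weighted balanced $k$-center* problem, elements of a metric space carry demands, which must be served by $k$ centers of capacity $L$. The goal is to minimize the longest distance over which any demand is served. Capacities make summaries fragile, since one unit of excess demand can change the optimum.

Mirjalali and Zarrabi-Zadeh [18] showed that small summaries lose only a factor $1+\varepsilon$ when the space has a bounded *half-coverage constant*, as doubling spaces do. This leaves out even trees, where facility location problems naturally arise. We ask whether the hypothesis is necessary, and whether the answer changes if the machines may speak twice.

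**Related Work.** The greedy algorithm of Gonzalez [9] gives a 2-approximation for $k$-center. Khuller and Sussmann [13] gave a 5-approximation for uniform soft capacities. For the distributed problem, Bateni *et al.* [2] lose a factor $32\beta$, where $\beta$ is the factor of the coordinator's algorithm. Using composable coresets [11], Mirjalali and Zarrabi-Zadeh [18] obtained $9\beta+4$ in general metrics and $\beta+\varepsilon$ in doubling metrics. They also gave an $\Omega(mk)$ communication bound for coreset algorithms on $m$ machines. Doubling dimension is likewise used for distributed $k$-center in [1, 5], and for a sequential approximation scheme with capacities in [8].

Beyond doubling spaces, coresets for *uncapacitated* $k$-center are known in minor-free graphs [3], planar graphs [14] and hyperbolic space [19]. We know of no corresponding result for $k$-center with exact capacities.

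**Our Results.** Let $n$ be the number of possible locations of the elements. To isolate the loss due to distribution, we do not restrict local computation. Our algorithms are deterministic, and our lower bounds hold for arbitrary randomized protocols on two machines, for every fixed $k\ge2$.

- A geodesic space admits a one-round approximation with a constant factor below 2 and $o(n)$ communication if and only if its half-coverage constant is finite (Theorem 4).
- We introduce a parameter called the *gate constant*. When it is bounded, two rounds give factor $1+\varepsilon$ with $k^{O(1)}$ words per machine. With $O(1/\varepsilon)$ rounds, $O(k)$ words per machine suffice (Theorems 1 and 2). This covers hyperbolic spaces and $K_{2,t}$-minor-free graphs, including outerplanar graphs (Theorems 5 and 6).
- For weighted graphs from a family closed under subdivision, exactly one row of the following table applies (Theorem 7). In the last row, the constant 2 is tight whenever the family excludes some minor (Theorem 8).

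| Excluded minor | Example | One round | Two or more rounds |
|---|---|---|---|
| some $K_{1,t}$ | paths, cycles | $1+\varepsilon$ | $1+\varepsilon$ |
| some $K_{2,t}$, but no $K_{1,t}$ | trees, cacti | $\Omega(n)$ bits below factor 2 | $1+\varepsilon$ |
| no $K_{2,t}$ | series-parallel, planar | $\Omega(n)$ bits below factor 2 | $\Omega(n)$ bits below factor 2 |

Our algorithms do not approximate all distances. They find a small set of points through which a near-optimal solution can route every unit of demand, and then count the demands exactly. The selection of points in the first round is a sunflower-type argument, related to the use of flatness in [3]. The word "gate" is borrowed from the exact notion in [7].

Section 2 fixes the model. Section 3 presents the algorithms and two obstructions to them. Sections 4 and 5 apply these to geodesic spaces and to graphs.

## 2 Preliminaries

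All parties know a metric space $(U,d)$, a set $V\subseteq U$ of $n$ locations, and integers $k$ and $L$. The input $S\subseteq V$ is split into disjoint sets $S_1,\dots,S_m$, one per machine. Each $x\in S$ has a positive integer demand, and the total demand is at most $kL$.

As in [18], a *clustering* consists of $k$ centers from $S$, with repetitions allowed, and an assignment of every unit of demand to a center. Each center receives at most $L$ units. The cost is the largest distance between a unit and its center, and the minimum cost is denoted by $r$.

In a *round*, every machine sends a message to the coordinator and receives a reply. At the end, the coordinator must know the centers, and each machine must know the assignment of its own demands. The algorithm of [18] thus takes one round. A *word* has $O(\log(nkL/\varepsilon))$ bits. Randomized protocols must succeed with probability $2/3$.

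We write $B(x,\rho)$ for a closed ball. The *greedy set* of $X\subseteq S$ consists of the first $k$ points chosen by Gonzalez's algorithm, or all of $X$ if $|X|\le k$. Its *radius* is the largest distance from a point of $X$ to this set. A radius $\rho>0$ yields $k+1$ elements at pairwise distance at least $\rho$, two of which share an optimal center. Hence $\rho\le 2r$, as in [17].

A point $q$ is *$\delta$-between* $x$ and $y$ if
$$d(x,q)+d(q,y)\le d(x,y)+\delta .$$
In that case, any point within distance $\xi$ of $q$ is $(\delta+2\xi)$-between $x$ and $y$.

**Definition 1.** *Fix a scale $R>0$ and an accuracy $0<\eta\le1/2$, and let $\delta=\eta R$. A* chain *from $x$ to a set $P$ is a sequence $x=x_0,x_1,\dots,x_4$ in $U$, possibly with repetitions, such that $x_4\in P$ and $d(x_{i-1},x_i)\le R$ for all $i$. Its four consecutive pairs are its* links*. A point $q$ is a* gate *of $x$ for $P$ if, in every chain from $x$ to $P$, it is $\delta$-between the ends of some link.*

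*The* gate constant *$\Gamma(\eta)$ is the least $\Gamma\ge1$ with the following property. For every $R>0$ and every finite nonempty $P\subseteq U$, some set of at most $\Gamma|P|$ points contains a gate of every $x\in U$.*

For example, in a tree, the point where $x$ attaches to the subtree spanned by $P$ is a gate of $x$.

For each $P$ and $R$, we fix such a set $Q(P)$ and gates $g_P(x)\in Q(P)$ in advance. Any party that knows $P$ and $R$ therefore knows them. The chain $x,x,x,x,p$ shows that
$$d(x,g_P(x))+d(g_P(x),p)\le d(x,p)+\delta\qquad\text{for } p\in P \text{ with } d(x,p)\le R. \tag{1}$$

## 3 Distributed Balanced $k$-Center via Gates

Let $0<\varepsilon\le1$, $\eta=\varepsilon/2000$ and $T=\lceil1/\eta\rceil$. For the algorithms of this section, assume that $\Gamma=\Gamma(\eta)$ is finite. A pair $(x,y)$ *avoids* $q$ if $d(x,y)\le R$ and $q$ is not $5\delta$-between $x$ and $y$. A chain avoids $q$ if all its links do.

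The algorithm uses a subroutine $\mathrm{Kernel}(X,s,R)$, where $X\subseteq S$ and $s\ge k$. Let $P_0$ be the greedy set of $X$. In step $j=0,\dots,T-1$, the subroutine treats each $q\in Q(P_j)$ separately. It scans the elements $y\in X$ with $g_{P_j}(y)=q$ in nonincreasing order of distance from $q$. It *picks* $y$ unless one of the following holds:

1. This scan has already picked $s+1$ elements.
2. For some earlier pick $y'$ of this scan and some $c\in U$, both $(y,c)$ and $(c,y')$ avoid $q$.

The set $P_{j+1}$ consists of $P_j$, $Q(P_j)$ and the picks of step $j$. The output is $P=P_T$, together with the set $K\subseteq X$ consisting of $P_0$ and all picks. Since $|P_{j+1}|\le(1+\Gamma(s+2))|P_j|$, we have
$$|K|\le|P|\le\Phi(s):=s(4\Gamma s)^T .$$
The set $P$ can be transmitted in $O(\Phi(s))$ words by listing $P_0$ and the picks of each step.

**Algorithm 1** Two-Round Weighted Balanced $k$-Center

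1. Machine $i$ computes its greedy set $Z_i$, of radius $\rho_i$, and moves a copy of each demand to the nearest point of $Z_i$.
2. If $\rho_i>0$, it runs $\mathrm{Kernel}(S_i,\Phi(k),2^j\rho_i)$ for $1\le j\le\lceil\log_2(1/\eta)\rceil$. Let $K_i$ be the union of $Z_i$ and the resulting sets $K$. It sends $K_i$, $\rho_i$ and the moved demands.
3. The coordinator computes the optimum $\lambda$ of the moved instance on $\bigcup_i Z_i$. It sets $\rho=\max_i\rho_i$ and $R=16\max(\lambda,\rho)$.
4. It runs $\mathrm{Kernel}(\bigcup_iK_i,k,R)$, and broadcasts $R$ and the resulting set $P$.
5. Let $Q=Q(P)$. The *type* of $y\in S$ is the pair $(g(y),h(y))$, where
$$g(y)=g_Q(y),\qquad h(y)=\delta\lceil d(y,g(y))/\delta\rceil .$$
For each type it holds, a machine sends one element and its total demand of that type.
6. The coordinator finds an optimal clustering of the received instance under the cost
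$$D(y,c)=h(y)+d(g(y),g(c))+h(c).$$
It tells each machine how many units of each type to assign to each center.

The numbers $\rho_i$ and $R$ are transmitted by naming pairs of elements. Step 1 moves elements and centers by at most $\rho\le2r$, so $r\le\lambda+\rho$ and $\lambda\le r+2\rho$. If $R=0$, the coordinator has the whole instance and solves it. Otherwise,
$$8r\le R\le80r,\qquad 20\delta\le\varepsilon r,\qquad r+20\delta\le R. \tag{2}$$

The first lemma says that a point cannot keep finding routes around its gate.

**Lemma 1.** *Let $P_0\subseteq\dots\subseteq P_T$ be finite sets with $Q(P_j)\subseteq P_{j+1}$, and let $d(x,P_0)\le R/2$. Then for some $j<T$, no chain from $x$ to $P_{j+1}$ avoids $g_{P_j}(x)$.*

*Proof.* Suppose otherwise, and put $q_j=g_{P_j}(x)$. By (1), $d(x,q_0)\le R/2+\delta\le R$.

Take a chain from $x$ to $P_{j+1}$ that avoids $q_j$. The gate $q_{j+1}$ is $\delta$-between the ends of one of its links, while $q_j$ is not $5\delta$-between them. Thus $d(q_j,q_{j+1})>2\delta$. Since $q_j\in P_{j+1}$, and inductively $d(x,q_j)\le R$, inequality (1) gives
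$$d(x,q_{j+1})\le d(x,q_j)+\delta-d(q_j,q_{j+1})<d(x,q_j)-\delta .$$
Hence $d(x,q_T)<R-T\delta\le0$, a contradiction. □

**Lemma 2.** *Let $R>0$ be any scale such that the greedy set of $X$ has radius at most $R/2$. Let $P,K$ be the output of $\mathrm{Kernel}(X,s,R)$. Suppose that at most $s$ balls, each of radius at most $R$, cover $K$. Then for every $y\in X$, there are $p\in P$ and one of these balls $B(c,\tau)$ with*
$$d(y,p)+d(p,c)\le\tau+5\delta .$$

*Proof.* If $y\in K$, take $p=y$. Otherwise $y$ is rejected in every step. Whenever condition 2 holds in step $j$, the chain $y,c,y',c,y'$ leads to $P_{j+1}$ and avoids $g_{P_j}(y)$. By Lemma 1, this cannot happen in every step, so condition 1 holds in some step.

Let $q\in P$ be the gate of $y$ in that step. Two of the $s+1$ picks lie in a common ball $B(c,\tau)$. The later one was not rejected by condition 2, so $q$ is $5\delta$-between $c$ and one of them, say $y'$. By the scanning order,
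$$d(y,q)+d(q,c)\le d(y',q)+d(q,c)\le\tau+5\delta. \qquad □$$

Call $P$ a *relay set* if every $y\in S$ has a point $p\in P$ with
$$d(y,p)+d(p,S)\le r+15\delta. \tag{3}$$

**Lemma 3.** *The set $P$ broadcast by Algorithm 1 is a relay set.*

*Proof.* Let $X=\bigcup_iK_i$. Its greedy set has radius at most $2r\le R/2$. Apply Lemma 2 to the $k$ balls of radius $r$ around the optimal centers. These centers belong to $S$, so $X$ is covered by the balls
$$B\bigl(p,\;r+5\delta-d(p,S)\bigr),\qquad p\in P,$$
where negative radii are discarded. There are at most $\Phi(k)$ such balls, each of radius at most $R$. It suffices to show that they cover every $S_i$ once their radii are increased by $10\delta$.

If $\rho_i\le\delta$, this holds because they cover $Z_i$. Otherwise $16\rho_i\le R<\rho_i/\eta$, so machine $i$ used some scale $R'\in[R,2R)$. The balls cover the set $K$ computed at that scale. By Lemma 2, increasing their radii by $5\eta R'\le10\delta$ covers $S_i$. □

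**Lemma 4.** *Given any relay set $P$, steps 5 and 6 produce a clustering of cost at most $(1+\varepsilon)r$, using $O(\Gamma^2|P|/\varepsilon+k)$ words per machine.*

*Proof.* We first construct a clustering whose $D$-cost is at most $r+20\delta$. Start with an optimal clustering. Replace each center $x$ by an element $c\in S$ nearest to $q=g_P(x)$, keeping the demands assigned to it. Since repetitions are allowed, the result is feasible.

Let $y$ be served by $x$, and let $p$ satisfy (3). Then $x,y,p,y,p$ is a chain from $x$ to $P$, which leaves two cases. If $q$ is $\delta$-between $x$ and $y$, then
$$d(y,q)+d(q,c)\le d(y,q)+d(q,x)\le r+\delta.$$
If $q$ is $\delta$-between $y$ and $p$, then
$$d(y,q)+d(q,c)\le d(y,q)+d(q,p)+d(p,S)\le r+16\delta.$$
In both cases, $y$ and $c$ are within distance $R$ of $q\in Q$. Therefore
$$
\begin{aligned}
D(y,c)&\le h(y)+d(g(y),q)+d(q,g(c))+h(c)&&\text{(by triangle inequality)}\\
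&\le d(y,q)+d(q,c)+4\delta&&\text{(by (1) for }Q\text{, and rounding)}\\
&\le r+20\delta .
\end{aligned}
$$

The value $D(y,c)$ depends only on the two types. So the coordinator finds a clustering of $D$-cost at most $r+20\delta$, and the machines may distribute the units within each type arbitrarily. As $d\le D$, the true cost is at most $(1+\varepsilon)r$ by (2).

The bound on $D$ also gives $h(y)\le R$ for all $y\in S$. Hence there are at most $\Gamma^2|P|(T+1)$ types. By canceling cycles, the assignment of types to centers can be supported on a forest. The number of entries in each reply is then at most the number of types plus $k$. □

**Theorem 1.** *Algorithm 1 computes a $(1+\varepsilon)$-approximation in two rounds, with $(2\Gamma k)^{O(1/\varepsilon^2)}$ words per machine.*

*Proof.* Combine Lemmas 3 and 4. The first round takes $O(\Phi(\Phi(k))\log(1/\eta))$ words per machine, and $|P|\le\Phi(k)$. □

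With more rounds, the communication becomes linear in $k$, as it is in doubling spaces.

**Theorem 2.** *A $(1+\varepsilon)$-approximation can be computed in $O(1/\varepsilon)$ rounds, with $(2\Gamma)^{O(1/\varepsilon)}k$ words per machine.*

*Proof.* Compute $R$ as in Algorithm 1, omitting the calls to Kernel. Broadcast $R$ and the greedy set $P_0$ of $\bigcup_iZ_i$. Every element is within $4r\le R/2$ of $P_0$. Suppose first that a number $r'\in[r,r+\delta]$ is known. For $j=0,\dots,T-1$, perform the following two rounds.

In the first, each machine reports its nearest element to each $q\in Q(P_j)$, and the coordinator returns the overall nearest ones. Call $y\in S$ *open* if
$$d(y,q)+d(q,S)>r'+5\delta\qquad\text{for all }q\in Q(P_j).$$
Two open elements $y,y'$ *conflict* if, for some $c\in U$, both $(y,c)$ and $(c,y')$ avoid every point of $Q(P_j)$. An open element and any optimal center serving it form a pair that avoids all of $Q(P_j)$. Thus every open element conflicts with itself, and any set of pairwise nonconflicting open elements has size at most $k$.

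In the second round, each machine sends a maximal such set of its own elements. The coordinator keeps and broadcasts a maximal such subset of their union. Let $P_{j+1}$ consist of $P_j$, $Q(P_j)$ and the kept elements.

Every open $y$ conflicts with a sent element, which in turn conflicts with a kept element. This gives a chain from $y$ to $P_{j+1}$ avoiding $g_{P_j}(y)$. By Lemma 1, no element is open in all $T$ steps. So $P_T$ is a relay set, and its size is at most $(\Gamma+2)^Tk$.

To remove the assumption on $r'$, try all multiples of $\delta$ in $[0,R]$ in parallel. Abandon a value if it produces more than $k$ pairwise nonconflicting elements. The union of the remaining sets $P_T$ is a relay set, and Lemma 4 applies. □

We next describe two configurations that force large communication.

**Definition 2.** *Let $\gamma\ge1$. Given $\tau>0$, call two points* near *if their distance is at most $\tau$, and* far *if it exceeds $\gamma\tau$. In both configurations below, for some $\tau$, the point $a_i$ is near $b_i$ and far from $b_j$ whenever $j\ne i$.*

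- *A* $\gamma$-spider *of size $N\geq2$ consists of points $a_i,b_i$ for $1\le i\le N$, and a point $u$ that is near every $a_i$ and far from every $b_i$.*
- *A* $\gamma$-prism *of size $N$ consists of points $a_i,b_i$ for $0\le i\le N+1$, where the $a_i$ are pairwise near and the $b_i$ are pairwise near.*

These conditions force the listed points to be distinct.

**Theorem 3.** *Fix $k\ge2$, and let $m=2$ and $L=N+2$.*

*(a) If $V$ is a $\gamma$-spider of size $N$, every one-round $\gamma$-approximation requires $\Omega(N)$ bits.*

*(b) If $V$ is a $\gamma$-prism of size $N$, every $\gamma$-approximation requires $\Omega(N)$ bits, in any number of rounds.*

*Proof.* (a) In the index problem, Alice has $X\subseteq[N]$, Bob has $j\in[N]$, and Bob must decide whether $j\in X$ from one message. This requires $\Omega(N)$ bits [16]. Give machine 1 the point $u$ with demand $(k-1)L+1$, and the points $a_i$ for $i\in X$ with unit demands. Give machine 2 the point $b_j$ with unit demand. The total demand is at most $kL$.

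Suppose that $j\in X$. A center at $a_j$ can serve $b_j$ and $|X|+1$ units of $u$, and $k-1$ centers at $u$ can serve the rest. Hence $r\le\tau$. In any clustering, all $k$ centers must serve $u$. If the cost is at most $\gamma\tau$, the center serving $b_j$ is far from neither $u$ nor $b_j$, so it is $a_j$.

If $j\notin X$, then $a_j\notin S$ cannot be a center. So Bob solves the index problem by simulating machine 2 and the coordinator.

(b) Deciding whether Alice's set $X\subseteq[N]$ meets Bob's set $Y\subseteq[N]$ requires $\Omega(N)$ bits, even with interaction [12]. Give machine 1 the points $a_0$ and $a_i$ for $i\in X$, with unit demands. Give machine 2 the points $b_i$ for $i\in Y$ with unit demands, and $b_{N+1}$ with demand $(k-1)L+1-|Y|$. Again the total is at most $kL$.

Suppose that $i\in X\cap Y$. A center at $a_i$ can serve machine 1 and $b_i$, and $k-1$ centers at $b_{N+1}$ can serve the rest. Hence $r\le\tau$. Now consider any clustering of cost at most $\gamma\tau$. Since $b_0\notin S$, the center serving $a_0$ is some $a_l$. Machine 2 holds $(k-1)L+1$ units, so every center serves one of its elements. For $a_l$, that element can only be $b_l$. Thus $l\in X\cap Y$.

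So $X$ and $Y$ intersect exactly when some output center is $a_l$ with $l\in Y$. Bob, who simulates the coordinator, can check this. □

## 4 Geodesic Spaces

A metric space is *geodesic* if any two points $x,y$ are joined by a path $[x,y]$ of length $d(x,y)$. Examples are normed spaces, complete connected Riemannian manifolds, and graphs whose edges are viewed as segments.

The *doubling constant* $M$ is the least number such that every ball is covered by $M$ balls of half its radius. The *half-coverage constant* $H$ of [18] is the least number such that using $Hk$ centers instead of $k$ always reduces the uncapacitated optimum by a factor of at least 2. It is shown there that $H\le M^2$.

Conversely, $M\le H$. Indeed, take a finite subset of $B(u,\rho)$ that contains $u$ and has pairwise distances above $\rho/2$. One center covers it with radius $\rho$, so $H$ centers cover it with radius $\rho/2$, and it has at most $H$ points. A maximal such subset gives the required cover of the ball.

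The next lemma uses an extremal separation ratio, analogous to Kottman's constant of a Banach space [15].

**Lemma 5.** *A geodesic space that is not doubling contains arbitrarily large $\gamma$-spiders, for every $1\le\gamma<2$.*

*Proof.* Call $c>0$ *admissible* if, for every $N$, some ball of some radius $\rho>0$ contains $N$ points at pairwise distance at least $c\rho$. As the space is not doubling, $1/2$ is admissible. So the supremum $\kappa$ of the admissible numbers lies in $[1/2,2]$.

Put $\theta=\gamma/2<1$, and choose an admissible $c>\theta\kappa$. Then $c/\theta$ is not admissible. Hence there is $N_0$ such that, for every $\rho$, no ball of radius $\theta\rho$ contains $N_0$ points at pairwise distance at least $c\rho$.

For large $N$, take $b_1,\dots,b_N\in B(u,\rho)$ at pairwise distance at least $c\rho$. Discard those in $B(u,\theta\rho)$, of which there are fewer than $N_0$. Let $a_i$ be a midpoint of $u$ and $b_i$. Join two remaining indices $i\ne j$ if $d(a_i,b_j)\le\theta\rho$ or $d(a_j,b_i)\le\theta\rho$.

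Each ball $B(a_i,\theta\rho)$ contains fewer than $N_0$ of the $b_j$, so this graph has average degree below $2N_0$. It therefore has an independent set of size at least $(N-N_0)/(2N_0+1)$. These indices form a $\gamma$-spider with $\tau=\rho/2$. □

**Theorem 4.** *For a geodesic space, the following are equivalent.*

*(a) Its half-coverage constant, or equivalently its doubling constant, is finite.*

*(b) For every $\varepsilon>0$, there is a one-round $(1+\varepsilon)$-approximation with $O(k)$ words per machine.*

*(c) For some $\gamma<2$ and some fixed $k\ge2$, there is a randomized one-round $\gamma$-approximation using $o(n)$ bits on instances with $m=2$ and $L\le n$.*

*Proof.* By [18, Lemma 3], sending $H^tk$ weighted greedy points per machine gives factor $\beta+(4+8\beta)/2^t$. Taking $\beta=1$ shows that (a) implies (b). Clearly (b) implies (c). If (a) fails, then (c) fails by Lemma 5 and Theorem 3(a). □

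The theorem does not extend to two rounds. Write
$$(a|b)_x=\tfrac12\bigl(d(x,a)+d(x,b)-d(a,b)\bigr).$$
A geodesic space is *$\sigma$-hyperbolic* if, on any two geodesics $[x,a]$ and $[x,b]$, the points at a common distance at most $(a|b)_x$ from $x$ are within $\sigma$ of each other. Each side of a triangle then lies within $\sigma$ of the union of the other two. A space is *locally doubling* if, for every $R_0$, the balls of radius at most $R_0$ satisfy the doubling condition with a common constant. The hyperbolic spaces $\mathbb H^p$, for fixed $p\ge2$, have both properties and are not doubling (see [4] for background).

**Theorem 5.** *The gate constant is finite for every $\eta$ in doubling spaces, in $0$-hyperbolic spaces, and in locally doubling $\sigma$-hyperbolic spaces.*

*Proof.* Only points within $4R$ of $P$ have chains to $P$, so only these need attention. In a doubling space, cover each ball $B(p,4R)$, $p\in P$, by boundedly many balls of radius $\delta/2$, and let $Q$ be their centers. Any point within $\delta/2$ of $x$ is a gate of $x$. The same argument works in a locally doubling space when $R<20\sigma/\eta$.

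It remains to treat a $\sigma$-hyperbolic space with $\delta\ge20\sigma$. Fix a point $o$. For each $p\in P$, put into $Q$ points at spacing $\delta/4$ along the part of $[p,o]$ within distance $9R$ of $p$. Then $|Q|=O(|P|/\eta)$.

Given $x$, fix $p_1\in P\cap B(x,4R)$, and choose $p_2\in P\cap B(x,4R)$ minimizing $(p_1|p_2)_x$. Let $v$ be the point of $[x,p_1]$ at distance $(p_1|p_2)_x$ from $x$. Since $d(p_1,v)=(x|p_2)_{p_1}$, the point $v$ is within $\sigma$ of a point of $[p_1,p_2]$. That point is within $8R$ of both $p_1$ and $p_2$, and within $\sigma$ of $[p_1,o]\cup[p_2,o]$. Hence some $q\in Q$ satisfies $d(q,v)\le2\sigma+\delta/4$.

Consider a chain from $x$ to some $p\in P$. By the choice of $p_2$, the point $v$ is within $\sigma$ of $[x,p]$. Splitting the chain at its middle point shows that $[x,p]$ lies within $2\sigma$ of the geodesics of the four links. So $q$ is within $5\sigma+\delta/4\le\delta/2$ of one of these geodesics. Thus $q$ is a gate of $x$. □

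**Corollary 1.** *In $\mathbb H^p$, for fixed $p\ge2$, $k\ge2$ and $0<\varepsilon<1$, exactly two rounds are needed for a $(1+\varepsilon)$-approximation with a bounded number of words per machine.*

## 5 Graphs with Excluded Minors

In this section, $U$ is the vertex set of a finite connected graph with positive edge lengths, and $d$ is the shortest-path metric. We use three known results. Each concerns graphs excluding a fixed minor, and its constants depend on that minor.

- **Shortcut partitions** [6, Theorem 1.2]. For every $\Delta>0$, the vertices can be partitioned into connected clusters of diameter at most $\Delta$ with the following property. After the clusters are contracted, those of any $u$ and $v$ are joined by a path of $O(\lceil d(u,v)/\Delta\rceil)$ edges, using only clusters that meet one shortest $u$–$v$ path.
- **Weak coloring numbers** [10]. For every $\ell$, the vertices can be ordered so that each vertex $p$ *reaches* only $O_\ell(1)$ vertices. Here $p$ reaches $v$ if $v$ is the smallest vertex on some $p$–$v$ path with at most $\ell$ edges.
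- **Uncapacitated coresets** [3, Theorem 1.5]. Every vertex set $X$ has a subset $K$, of size bounded in terms of $k$ and $\eta$, such that $\max_{x\in X}d(x,Z)\le(1+\eta)\max_{x\in K}d(x,Z)$ for every set $Z$ of at most $k$ vertices.

We first construct exact gates in unweighted graphs.

**Lemma 6.** *Let $G$ be a simple $K_{2,t}$-minor-free graph, let $P$ be a nonempty vertex set, and let $h\ge1$. There is a set $Q$ of $O_{t,h}(|P|)$ vertices such that, for every vertex $x$, some $q\in Q$ lies on all paths from $x$ to $P$ with at most $h$ edges.*

*Proof.* Call such paths *short*. Put $\ell=h^2+h$. Let $Q$ consist of $P$ and all vertices on paths of at most $\ell$ edges between distinct vertices of $P$.

Suppose that $x$ has a short path, and let $\pi$ be a shortest one. Let $q$ be the last vertex of $\pi$ that lies on all short paths from $x$. It exists because $x$ lies on all of them. We show that $q\in Q$, and may assume that $q\notin P$.

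For each vertex $v$ after $q$ on $\pi$, choose a short path from $x$ that misses $v$. Take the parts of these paths, and of $\pi$, from $q$ onward. Their union has at most $\ell$ edges. In this union, no single vertex other than $q$ separates $q$ from $P$. By Menger's theorem, it contains two paths from $q$ to distinct vertices of $P$ that share only $q$. Hence $q\in Q$.

To bound $|Q|$, let $f(j)$ be the maximum number of paths with exactly $j$ edges between two distinct vertices. Then $f(1)\le1$. For $j\ge2$, a maximal family of internally disjoint such paths has fewer than $t$ members, since $t$ of them would give a $K_{2,t}$ minor. Its fewer than $tj$ inner vertices meet the interior of every such path. Therefore
$$f(j)\le tj\sum_{a=1}^{j-1}f(a)f(j-a),$$
and $f(j)$ is bounded in terms of $t$ and $j$.

Now take a weak coloring order for $\ell$, and split each path in the definition of $Q$ at its smallest vertex. Each part has at most $\ell$ edges and joins some $p\in P$ to a vertex that $p$ reaches. There are $O_{t,h}(|P|)$ such pairs of endpoints, and $O_{t,h}(1)$ such paths for each pair. □

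**Theorem 6.** *The gate constant of a weighted $K_{2,t}$-minor-free graph is bounded in terms of $t$ and $\eta$.*

*Proof.* Take a shortcut partition with $\Delta=\delta/2$, and contract its clusters. The resulting graph is $K_{2,t}$-minor-free. A chain from $x$ to $P$ yields a path in this graph from the cluster of $x$ to a cluster meeting $P$. The path has at most $h=O_t(1/\eta)$ edges, and each of its clusters meets a shortest path between the ends of some link.

Apply Lemma 6 to the clusters meeting $P$, and choose one vertex from each resulting cluster. For every $x$, one of these clusters lies on all the paths just described. For every chain from $x$ to $P$, its chosen vertex is therefore within $\delta/2$ of a shortest path between the ends of some link. So this vertex is a gate of $x$. □

We can now classify the graph families that are closed under subdividing edges. This closure allows demands to be placed anywhere along an edge.

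**Theorem 7.** *Let $\mathcal F$ be a family of connected graphs closed under subdivision, with arbitrary positive edge lengths. Fix $0<\varepsilon\le1$ and $1\le\gamma<2$. The lower bounds below hold for every fixed $k\ge2$.*

*(a) If $\mathcal F$ excludes some $K_{1,t}$ as a minor, one round gives factor $1+\varepsilon$ with $O(k)$ words per machine.*

*(b) If $\mathcal F$ excludes some $K_{2,t}$ but no $K_{1,t}$, factor $1+\varepsilon$ is achievable in two rounds with $k^{O(1)}$ words per machine, and in $O(1/\varepsilon)$ rounds with $O(k)$ words per machine. In one round, factor $\gamma$ requires $\Omega(n)$ bits.*

*(c) If $\mathcal F$ excludes no $K_{2,t}$, factor $\gamma$ requires $\Omega(n)$ bits in any number of rounds.*

*Proof.* (a) A shortest-path tree of a ball $B(u,\rho)$ has at most $t$ leaves. So the ball is a union of at most $t$ paths of length at most $\rho$. Each path is covered by two balls of radius $\rho/2$. Hence $M\le2t$, and [18, Lemma 3] applies as in Theorem 4.

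The upper bounds in (b) follow from Theorems 1, 2 and 6.

For the lower bounds, note that the metric of a weighted connected minor of $G$ can be reproduced in $G$ with arbitrarily small error. Give tiny lengths to the contracted edges and huge lengths to the deleted ones. Also, every subdivision of a minor of a graph in $\mathcal F$ is again a minor of a graph in $\mathcal F$.

In (b), we can thus reproduce the tree with $N$ legs $u,a_i,b_i$ and unit edge lengths. Here $d(u,b_i)=2$, and $d(a_i,b_j)=3$ for $i\ne j$. This gives a $\gamma$-spider.

In (c), we can reproduce the graph with $N+2$ internally disjoint paths $u,a_i,b_i,z$, whose edges have lengths $\frac12,1,\frac12$. For $i\ne j$,
$$d(a_i,a_j)=d(b_i,b_j)=d(a_i,b_i)=1,\qquad d(a_i,b_j)=2.$$
This gives a $\gamma$-prism. In both cases, take $V$ to be the configuration and apply Theorem 3. □

The constant 2 in part (c) is tight for planar graphs, and for every other family with an excluded minor.

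**Theorem 8.** *In graphs excluding a fixed minor, three rounds give factor $2+\varepsilon$, with a number of words per machine bounded in terms of $k$, $\varepsilon$ and the minor.*

*Proof.* Use $\eta$, $T$, $R$ and $\delta$ as in Section 3. The *profile* of $y$ on a set $Z$ lists the values $\min(\lceil d(y,z)/\delta\rceil,T+1)$ for $z\in Z$.

In the first round, compute $R$, and let each machine also send an uncapacitated coreset. The coordinator broadcasts $R$ and a coreset $K$ of their union.

In the second round, each machine sends one element for each profile on $K$ that it holds. The profiles of the optimal centers are all represented. So some set of at most $k$ received elements covers $K$ with radius $r+\delta$. The coordinator broadcasts such a set $Z$ of minimum covering radius. By the coreset property, $Z$ covers $S$ with radius $r_1=(1+\eta)^2(r+\delta)$.

In the third round, the machines send their total demand for each profile on $Z$. Moving every optimal center to its nearest point of $Z$ gives a clustering of cost at most $r+r_1\le R$. The coordinator optimizes over clusterings with centers in $Z$, using the rounded distances and forbidding the value $T+1$. The resulting cost is at most $r+r_1+\delta\le(2+\varepsilon)r$. □

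Without capacities, the set $Z$ in this proof is already a $(1+\varepsilon)$-approximation. So in planar graphs, the barrier at factor 2 is caused by the capacities.

## 6 Conclusion

We showed that, in geodesic spaces, the half-coverage condition exactly describes when balanced $k$-center can be distributed in one round with arbitrarily small loss. A second round extends this guarantee to all spaces with bounded gate constants. For graph families closed under subdivision, further rounds extend it no further.

Two questions remain open. We have not characterized all geodesic spaces in which interaction achieves factor $1+\varepsilon$. We also do not know whether two rounds and $O(k)$ words per machine can be achieved together, even in trees.

## References

1. S. Aghamolaei and M. Ghodsi. A composable coreset for $k$-center in doubling metrics. arXiv:1902.01896, 2019.
2. M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni. Distributed balanced clustering via mapping coresets. In *Proc. NIPS*, pages 2591–2599, 2014.
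3. R. Bourneuf and M. Pilipczuk. Bounding $\varepsilon$-scatter dimension via metric sparsity. In *Proc. SODA*, 2025. arXiv:2410.10191.
4. M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
5. M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proc. VLDB Endow.*, 12:766–778, 2019.
6. H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. In *Proc. SODA*, 2024. arXiv:2308.00555.
7. A. W. M. Dress and R. Scharlau. Gated sets in metric spaces. *Aequationes Math.*, 34:112–120, 1987.
8. A. E. Feldmann and T. A. Vu. Generalized $k$-center: Distinguishing doubling and highway dimension. arXiv:2209.00675, 2022.
9. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.
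10. J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.*, 66:129–144, 2017.
11. P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *Proc. PODS*, pages 100–108, 2014.
12. B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4):545–557, 1992.
13. S. Khuller and Y. J. Sussmann. The capacitated $k$-center problem. *SIAM J. Discrete Math.*, 13(3):403–418, 2000.
14. K. Kluk, H. Le, W. Nadara, M. Pilipczuk, H. Tierno, and Vinayak. A polynomial coreset for furthest neighbor in planar metrics. arXiv:2603.28100, 2026.
15. C. A. Kottman. Packing and reflexivity in Banach spaces. *Trans. Amer. Math. Soc.*, 150:565–576, 1970.
16. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8(1):21–49, 1999.
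17. G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed $k$-center clustering with outliers on massive data. In *Proc. NIPS*, pages 1063–1071, 2015.
18. K. Mirjalali and H. Zarrabi-Zadeh. Improved algorithms for distributed balanced clustering. In *Topics in Theoretical Computer Science*, LNCS 12281, 2020.
19. E. Park. Coresets for continuous $k$-center in hyperbolic space. arXiv:2606.16061, 2026.
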